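\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Faster consistent feature attribution for tree ensembles:\\ feature hierarchies and balanced trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree SHAP explains a prediction of $T$ trees, each with at most $L$ leaves and depth $D$, in $O(TLD^2)$ operations, or $O(TL\log^2 L)$ when the trees are balanced. The best published exact algorithms lower these bounds to $O(TLD)$ and $O(TL\log L)$, and they treat the features as an unstructured set. We strengthen both bounds. First, we allow the features to be arranged in an arbitrary hierarchy of groups. The resulting attributions include SHAP values, Owen and Winter values, and asymmetric Shapley values for causal tiers. Each of them can be computed exactly in $O(TL\log^2 D)$ operations, whatever the height of the hierarchy, and in $O(TL\log D)$ operations when the hierarchy is a binary dendrogram. Second, we compute the ordinary SHAP values of balanced trees exactly in $O(TL(\log\log\log L)^2)$ operations. Both algorithms are deterministic and allow a feature to be tested many times on one path.
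\end{abstract}

\section{Introduction}

A prediction of a tree ensemble is commonly explained by dividing it among the input features. SHAP values do this by revealing the features in a uniformly random order and recording the average change that each one causes. \citet{lundberg2017} made them practical with Tree SHAP, which runs in $O(TLD^2)$ time on $T$ trees with at most $L$ leaves and depth $D$, and in $O(TL\log^2L)$ time on balanced trees.

Later work removed one factor of $D$, but two limitations remain. Exact algorithms still spend time proportional to the depth at each leaf. They also rely on all orderings being equally likely, whereas features often come in nested groups or causal tiers that the ordering should respect.

Here we address both limitations. Let $M$ be the number of features, and let $d\le\min\{D,M\}$ be the largest number of distinct features on a root-to-leaf path. For every hierarchy of feature groups we compute all attributions in
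\[
O(M+TL\log d\,\log k)
\]
operations (Theorem~\ref{thm:hier}). The parameter $k$ is the largest number of subgroups that the hierarchy shuffles together, capped at $d$. For ordinary SHAP values on balanced trees we go further, to
\[
O\big(M+TL(\log\log d)^2\big)\subseteq O\big(M+TL(\log\log\log L)^2\big)
\]
operations (Theorem~\ref{thm:bal}). Both bounds include all preprocessing.

We begin with the existing algorithms and the ideas we take from them (Section~\ref{sec:current}). We next define the attribution that belongs to a hierarchy (Section~\ref{sec:values}), and then give the algorithms with their proofs (Section~\ref{sec:alg}).

\section{Current exact algorithms pay for depth at every leaf}
\label{sec:current}

\citet{karczmarz2021} and \citet{yu2022} compute the Tree SHAP values in $O(TLD)$ time by sharing work between leaves. \citet{li2026}, \citet{wettenstein2026q} and \citet{mohammadi2026} apply Gaussian quadrature to the integral formula of \citet{owen1972}. This is exact with $\lceil d/2\rceil$ nodes, which gives $O(TLd)$ time. Fewer nodes give approximations, and a fixed number can give the wrong sign \citep{guha2026}. Methods whose preprocessing is exponential in $D$ still take $O(TLD)$ time per prediction \citep{yang2021,wettenstein2026w}. To our knowledge, $O(TLd)$ is the best published exact bound, including for balanced trees.

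Less is known for grouped features. The values of \citet{owen1977} and \citet{winter1989} are the standard analogues of the Shapley value for one level and for many levels of groups, and they are used to explain models with dependent features \citep{miroshnikov2021}. Algorithms for general games take polynomial time only under restrictions on the hierarchy \citep{besner2020}. \citet{filom2023} compute Owen values of a different game, the marginal game, for oblivious trees, with precomputation exponential in the depth. We know of no earlier exact algorithm for Owen values of general trees with cost $o(d)$ per leaf.

Our proofs use several known tools. The product form of a leaf and Owen's integral appear in the papers above. Passing a linear functional down a product tree is a standard instance of transposition \citep{bostan2003}, and \citet{guha2026} uses it for a single leaf. We also use divide and conquer over a known sequence of updates \citep{eppstein1994}, heavy paths with weight-balanced trees \citep{sleator1983,cohen1995}, and fast partial fractions \citep{kung1977}. What we add is a matrix formula for hierarchical attributions, an update bound that telescopes through the hierarchy, and a use of partial fractions that lets the bottom of a tree avoid paying for the path above it.

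\section{Every feature hierarchy defines a consistent attribution}
\label{sec:values}

Fix an input $x$ and a binary decision tree with leaf values $v_\ell$. Each node has a positive \emph{cover}, the number of training samples that reach it. For a set $S$ of features, \citet{lundberg2017} evaluate $f_x(S)$ by following $x$ at splits on features in $S$, and averaging the two children in proportion to their covers at all other splits. For an ensemble, $f_x$ is the sum over the trees.

For a node $j$ and a feature $i$, consider the edges on the path from the root to $j$ that leave a split on $i$. Let $z_{j,i}>0$ be the product of their child-to-parent cover ratios. Let $o_{j,i}$ be $1$ if $x$ satisfies all of them and $0$ otherwise. Then
\begin{equation}
\label{eq:game}
f_x(S)=\sum_{\ell}v_\ell\prod_{i\in S}o_{\ell,i}\prod_{i\notin S}z_{\ell,i}.
\end{equation}
We call a vector of pairs $(o_i,z_i)$ a \emph{state}, and $S\mapsto\prod_{i\in S}o_i\prod_{i\notin S}z_i$ its \emph{product game}. In the state of any node, at most $d$ pairs differ from $(1,1)$.

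\begin{definition}
\label{def:hier}
A {\bf feature hierarchy} $H$ is an ordered rooted tree whose leaves are the $M$ features. Each internal vertex, called a group, has at least two children and is either free or linear. Independently of the other groups, a free group permutes its children uniformly at random, and a linear group $u$ keeps their order with a given probability $\theta_u$ and reverses it otherwise. Reading the features from left to right gives a random ordering. With $S_i$ the set of features before $i$, the {\bf hierarchical SHAP value} of $i$ is
\begin{equation}
\label{eq:value}
\phi^H_i=\mathbb{E}\big[f_x(S_i\cup\{i\})-f_x(S_i)\big].
\end{equation}
\end{definition}

These are random-order values in the sense of \citet{weber1988}. They are locally accurate, because in each ordering the differences in Equation~\ref{eq:value} add up to the prediction minus $f_x(\emptyset)$. They are consistent, because $\phi_i^H$ is a fixed nonnegative combination of the marginal effects of $i$. The definition covers the following cases.

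\begin{enumerate}
\item A single free group gives SHAP values.
\item Two levels of free groups give Owen values, and arbitrary nesting gives Winter values. This includes the binary dendrograms produced by clustering the features.
\item A linear root with $\theta=1$ and free children gives the asymmetric Shapley values of \citet{frye2020} for a sequence of causal tiers.
\item Take any family of feature sets, possibly overlapping, and average over the orderings in which every set is consecutive. \citet{booth1976} show that these orderings, if there are any, are exactly those generated by a PQ-tree, which can be built in linear time. A PQ-tree is a hierarchy with every $\theta_u=1/2$. Distinct local choices give distinct orderings, so the distribution is uniform.
\end{enumerate}

Some restriction on the distribution of orderings is needed. For the AND of two features, with even splits and $x$ satisfying both, the first feature receives $\frac12-\frac14\Pr[1\text{ precedes }2]$. For a uniform linear extension of an arbitrary partial order this probability is \#P-hard to compute \citep{brightwell1991}.

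\section{Hierarchical Tree SHAP: Fast exact computation}
\label{sec:alg}

We first handle one leaf at a time (Section~\ref{sec:direct}), then share the work between leaves (Section~\ref{sec:fast}), and finally exploit balance (Section~\ref{sec:balanced}).

As in earlier analyses, arithmetic operations and comparisons on real numbers have unit cost. The roots of unity for the fast Fourier transform are tabulated. Inside $O(\cdot)$, $\log$ means $\max\{1,\log_2\}$. We use the following standard bounds \citep[Chapters 8--10]{gathen2013}. In degree $n$, multiplication, division with remainder and power series inversion cost $O(n\log n)$. With total degree $n$, each of the following costs $O(n\log^2n)$: multiplying many polynomials, adding many fractions, reducing a polynomial modulo many others, and shifting the variable by a constant. Trees with one leaf contribute nothing, so we assume $1\le d<L$.

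\subsection{Computing hierarchical values directly in $O(TLd^2)$ time}
\label{sec:direct}

By Equation~\ref{eq:game} and linearity, it is enough to explain product games. For a nonempty set $I$ of features, let $H_I$ be obtained from $H$ by deleting all subtrees with no feature in $I$ and suppressing groups that are left with one child. The remaining groups keep their types and parameters.

\begin{lemma}
\label{lem:restrict}
Suppose $(o_i,z_i)=(1,1)$ for all $i\notin I$. In the product game these features receive zero, and the features of $I$ have the same values under $H$ and $H_I$. After $O(M)$ preprocessing of $H$, we can build $H_I$ in $O(|I|\log|I|)$ time.
\end{lemma}

\begin{proof}
The game depends only on $S\cap I$, so only the induced ordering of $I$ matters. Deleting fixed items from a uniformly permuted list leaves a uniformly permuted list, and deletion commutes with reversal. Hence $H_I$ generates the induced ordering. To build $H_I$, sort $I$ by position in $H$. The groups of $H_I$ are the lowest common ancestors of consecutive elements, and one scan with a stack links them by depth. Such ancestors can be found in constant time after linear preprocessing \citep{harel1984}.
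\end{proof}

We obtain all attributions at once as the coefficients of $\sum_i\lambda_i\phi_i^H$, where the $\lambda_i$ are indeterminates. Our computations therefore handle two kinds of quantities: \emph{numbers}, and linear \emph{forms} in $\lambda$. Call a computation \emph{$\lambda$-linear} if each form is $0$, some $\lambda_i$, a sum of two earlier forms, or a number times an earlier form, and no number or branch depends on a form. We charge one unit per operation on forms. The transposition principle justifies this \citep{baur1983,bostan2003}.

\begin{lemma}
\label{lem:transpose}
If a $\lambda$-linear computation of cost $s$ produces a form $\Psi$, then all coefficients of $\Psi$ can be computed in $O(s)$ ordinary operations.
\end{lemma}

\begin{proof}
Compute the numbers, and only record the operations on forms. Give $\Psi$ weight $1$ and every other form weight $0$. Go through the record backwards. If $A=B+C$, move the weight of $A$ to both $B$ and $C$. If $A=cB$, move $c$ times the weight of $A$ to $B$. The weighted sum of all forms always equals $\Psi$, and at the end only the $\lambda_i$ and the zero form carry weight.
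\end{proof}

Given a state, attach to each feature $i$ the matrix
\[
X_i=\begin{pmatrix}o_i&\lambda_i(o_i-z_i)\\0&z_i\end{pmatrix}.
\]
For a vertex $u$ of the hierarchy, let $X_u=\left(\begin{smallmatrix}O_u&Y_u\\0&Z_u\end{smallmatrix}\right)$ be the expected product of the matrices of the features below $u$, taken in their random order. Here $O_u$ and $Z_u>0$ are numbers and $Y_u$ is a form. Let $\eps$ be a symbol with $\eps^2=0$, write $[\eps]$ for its coefficient, and put
\begin{equation}
\label{eq:factor}
g_u(t)=tO_u+(1-t)Z_u+\eps Y_u .
\end{equation}

\begin{lemma}
\label{lem:matrix}
The values of the product game satisfy $\sum_i\lambda_i\phi_i^H=Y_{\mathrm{root}}$. For a group $u$ with children $c_1,\dots,c_q$ we have $O_u=\prod_jO_{c_j}$ and $Z_u=\prod_jZ_{c_j}$, and
\begin{align}
X_u&=\theta_uX_{c_1}\cdots X_{c_q}+(1-\theta_u)X_{c_q}\cdots X_{c_1}&&\text{if $u$ is linear,}\label{eq:linear}\\
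Y_u&=[\eps]\int_0^1 g_{c_1}(t)\cdots g_{c_q}(t)\,dt&&\text{if $u$ is free.}\label{eq:free}
\end{align}
\end{lemma}

\begin{proof}
In a product of upper triangular $2\times2$ matrices, the diagonal entries multiply, and the upper right entry is
\begin{equation}
\label{eq:corner}
\sum_c Y_c\prod_{c'\text{ before }c}O_{c'}\prod_{c'\text{ after }c}Z_{c'}.
\end{equation}
For the matrices $X_i$ in a fixed order, the term of $i$ is $\lambda_i$ times its marginal contribution. Taking expectations gives the first claim.

The orderings inside different children of $u$ are independent of each other and of the order of the children. So $X_u$ is the expected product of the $X_{c_j}$ in the order that $u$ chooses, which gives Equation~\ref{eq:linear}. For a free group, order the children by independent uniform times in $[0,1]$. Given that $c$ has time $t$, each other child precedes it independently with probability $t$. The expectation of Equation~\ref{eq:corner} is therefore $\sum_cY_c\int_0^1\prod_{c'\ne c}(tO_{c'}+(1-t)Z_{c'})\,dt$, which is Equation~\ref{eq:free}.
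\end{proof}

Every polynomial below has the shape $p_0+\eps p_1$, where the coefficients of $p_0$ are numbers and those of $p_1$ are forms. Since $\eps^2=0$, a product of two such polynomials never multiplies two forms. If $p_0(0)\neq0$, the power series inverse is $p_0^{-1}-\eps p_1p_0^{-2}$. The Fourier transform is linear, so these operations are $\lambda$-linear and keep the costs quoted above.

For one leaf, we can now restrict $H$ to the features on its path, evaluate Lemma~\ref{lem:matrix} from the bottom up in $O(d^2)$ operations, and apply Lemma~\ref{lem:transpose}. This extends the original Tree SHAP bound to every hierarchy.

\subsection{Computing hierarchical values in $O(TL\log d\log k)$ time}
\label{sec:fast}

Let $k$ be the smaller of $d$ and the largest number of children of a free group, with $k=1$ if there is no free group.

\begin{theorem}
\label{thm:hier}
For every tree ensemble, input $x$ and feature hierarchy $H$, the values $\phi^H_1,\dots,\phi^H_M$ can be computed exactly in $O(M+TL\log d\,\log k)$ operations. This is $O(M+TL\log^2D)$ for every hierarchy, and $O(M+TL\log D)$ when free groups have a bounded number of children.
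\end{theorem}

Each step of a depth-first walk through a decision tree changes one pair of the state. That change affects every group above the feature, so we cannot afford to recompute them all. Instead we use the fact that the whole sequence of changes is known in advance.

A \emph{signal} is a quantity that varies over times $\tau=0,1,2,\dots$ and can change only at certain positive times, called its \emph{marks}. It is stored as its initial value and the sorted list of its marks with the new values. Superscripts denote time. In the next two lemmas we are given $q$ signals with disjoint sets of marks. Signal $c$ has $m_c\ge1$ marks, and
\begin{equation}
\label{eq:entropy}
m=\sum_cm_c,\qquad W=\sum_c m_c\Big(1+\log_2\frac{m}{m_c}\Big).
\end{equation}
A cost proportional to $W$ makes the marks of a frequently changing signal cheap. This is what will remove the dependence on the height of $H$.

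\begin{lemma}
\label{lem:ordered}
If the values have an associative product of constant cost, then the signal of the ordered product of the $q$ signals can be computed in $O(W)$ operations.
\end{lemma}

\begin{proof}
We use the code of \citet{gilbert1959}. Give $c$ the first $\lceil\log_2(m/m_c)\rceil+1$ binary digits of $(m_1+\dots+m_{c-1}+m_c/2)/m$. These words are prefix-free and lexicographically increasing, and their trie can be built in $O(W)$ time. At each branching vertex of the trie, multiply the signals of the two children by merging their lists. The cost of a mark of $c$ is at most proportional to the length of its word.
\end{proof}

\begin{lemma}
\label{lem:free}
Suppose the values $g_c^\tau$ are polynomials as in Equation~\ref{eq:factor}, and let $G^\tau=\prod_cg_c^\tau$. Each of the following has a $\lambda$-linear computation of cost $O(W\log q)$:
\begin{enumerate}
\item[(a)] the signals $\int_0^1G^\tau dt$ and $\int_0^1tG^\tau dt$;
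\item[(b)] the polynomial $\sum_\tau v_\tau G^\tau$, given a number $v_\tau$ for each mark $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Merge the lists in $O(m\log q)$ time and renumber the marks $1,\dots,m$. Halve $(0,m]$ recursively to get a binary tree of intervals. For an interval $\sigma=(a,b]$, let $C_\sigma$ be the set of signals with a mark in $\sigma$, and let $G_\sigma^\tau=\prod_{c\in C_\sigma}g_c^\tau$.

\emph{Upward pass.} For each $\sigma$ we compute $G_\sigma^a$, $G_\sigma^b$, and the sorted list $C_\sigma$ with the values $g_c^b$. This is immediate when $\sigma$ holds one mark. Otherwise let $\sigma$ have halves $\sigma'=(a,\mu]$ and $\sigma''=(\mu,b]$. Merge their lists, find $B_\sigma=C_{\sigma'}\cap C_{\sigma''}$, and compute
\[
J=\prod_{c\in B_\sigma}g_c^\mu,\qquad R'=G_{\sigma''}^\mu/J,\qquad R''=G_{\sigma'}^\mu/J .
\]
The divisions are exact, and they can be done by power series inversion because every $Z_c$ is positive. The polynomial $R'$ is the product over $C_\sigma\setminus C_{\sigma'}$, and these signals are constant from time $a$ to time $\mu$. The same reasoning applies to $R''$ on the other half. Hence
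\begin{equation}
\label{eq:split}
G_\sigma^\tau=R'\,G_{\sigma'}^\tau\quad(a\le\tau\le\mu),\qquad
G_\sigma^\tau=R''\,G_{\sigma''}^\tau\quad(\mu\le\tau\le b).
\end{equation}
This gives $G_\sigma^a$ and $G_\sigma^b$. It also shows that $P_\sigma=\sum_{\tau\in\sigma}v_\tau G_\sigma^\tau$ satisfies $P_\sigma=R'P_{\sigma'}+R''P_{\sigma''}$. Every signal has a mark in the root interval, so there $G_\sigma^\tau=G^\tau$ and we obtain (b).

\emph{Downward pass.} Fix $e\in\{0,1\}$. Define linear functionals on polynomials by
\[
\Lambda_{(0,m]}(p)=\int_0^1t^ep\,dt,\qquad\Lambda_{\sigma'}(p)=\Lambda_\sigma(R'p),\qquad\Lambda_{\sigma''}(p)=\Lambda_\sigma(R''p).
\]
By Equation~\ref{eq:split} and induction, $\Lambda_\sigma(G_\sigma^\tau)=\int_0^1t^eG^\tau dt$ for $a\le\tau\le b$. We store $\Lambda_\sigma(t^j)$ for $0\le j\le|C_\sigma|$, starting from $1/(j+e+1)$ at the root. If $R'=\sum_sR'_st^s$, then $\Lambda_{\sigma'}(t^j)=\sum_sR'_s\Lambda_\sigma(t^{j+s})$. Since $\deg R'\le|C_\sigma|-|C_{\sigma'}|$, this uses only stored values, and one polynomial multiplication gives all of these sums. We treat $\sigma''$ in the same way. At an interval with one mark, $G_\sigma^\tau$ has degree at most one, so the integrals at both endpoints take constant time. This gives (a).

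\emph{Cost.} Apart from forming $J$, an interval costs $O(|C_\sigma|\log q)$. At depth $j\le\lceil\log_2m\rceil$, signal $c$ lies in at most $\min\{2^j,m_c\}$ of the sets $C_\sigma$. Summing over $j$ and $c$ gives $\sum_\sigma|C_\sigma|=O(W)$.

If $r=|B_\sigma|\ge1$, forming $J$ costs $O(r(1+\log_2r)\log q)$. The numbers $m_c/m$ for $c\in B_\sigma$ sum to at most $1$. By the inequality of arithmetic and geometric means their product is at most $r^{-r}$, so
\[
r(1+\log_2r)\le\sum_{c\in B_\sigma}\Big(1+\log_2\frac m{m_c}\Big).
\]
Signal $c$ lies in $B_\sigma$ for exactly $m_c-1$ intervals, namely the branching vertices of the subtree spanned by its marks. All the products $J$ together therefore cost $O(W\log q)$.
\end{proof}

\begin{algorithm}
\caption{Hierarchical Tree SHAP}
\label{alg:main}
\begin{algorithmic}
\State $\phi\gets$ array of $M$ zeros
\For{each block of the depth-first walk of each tree}
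  \State Build $H_I$ for the features $I$ updated in the block, and split it into heavy paths
  \For{each heavy path $u_1,\dots,u_s,i$, after the paths that hang from it}
    \State Compute the signals of the transfer maps $\Gamma_{u_1},\dots,\Gamma_{u_s}$ \Comment{Lemmas~\ref{lem:ordered} and~\ref{lem:free}}
    \State Compute the signal $\Gamma_{u_1}\circ\dots\circ\Gamma_{u_s}(X_i)$ \Comment{Lemma~\ref{lem:ordered}}
  \EndFor
  \State Add the coefficients of $\sum_\tau v_\tau Y^\tau_{\mathrm{root}}$ to $\phi$ \Comment{Lemma~\ref{lem:transpose}}
\EndFor
\State \Return $\phi$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
The method is summarized in Algorithm~\ref{alg:main}.

\emph{Blocks.} The depth-first walk of a tree has fewer than $4L$ steps. A downward step updates one pair of the state, and the matching upward step restores it. We also keep a stack of the distinct features on the current path. Give a step the weight $v_\tau=v_\ell$ if it enters a leaf $\ell$, and weight $0$ otherwise.

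Cut the walk into $O(L/d)$ blocks of at most $d$ steps. To each block prepend at most $d$ updates of weight $0$, which build its starting state from the state in which all pairs are $(1,1)$. A block now has $n\le2d$ updates. Let $I$ be the set of features they touch. We work in $H_I$, whose free groups have at most $2k$ children. By Equation~\ref{eq:game} and Lemmas~\ref{lem:restrict} and~\ref{lem:matrix}, the block contributes $\sum_\tau v_\tau Y_{\mathrm{root}}^\tau$ to $\sum_i\lambda_i\phi_i^H$. By Lemma~\ref{lem:transpose}, it suffices to give a $\lambda$-linear computation of the signal $X_{\mathrm{root}}$ with cost $O(n\log n\log k)$.

\emph{Transfer maps.} The marks of a vertex $u$ of $H_I$ are the updates to features below it. Let $m_u\ge1$ be their number. In each group, call one child with the most marks \emph{heavy} and the others \emph{light}. Let $m'_u\ge1$ be the total number of marks of the light children of $u$. A \emph{transfer map} acts on triangular matrices by
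\[
(O,Z,Y)\mapsto(\kappa_1O,\ \kappa_2Z,\ \kappa_3Y+\xi_1O+\xi_2Z),
\]
where $\kappa_1,\kappa_2,\kappa_3$ are numbers and $\xi_1,\xi_2$ are forms. Transfer maps are closed under composition and convex combination, and both operations are $\lambda$-linear with constant cost.

Let $X=(O,Z,Y)$ be the matrix of the heavy child of $u$. We claim that $X_u=\Gamma_u(X)$ for a transfer map $\Gamma_u$ that depends only on the light children, and that the signal $\Gamma_u$ can be computed from their signals at cost
\begin{equation}
\label{eq:groupcost}
O\Big(\log k\sum_{c\text{ light child of }u}m_c\Big(1+\log_2\frac{m'_u}{m_c}\Big)\Big).
\end{equation}
If $u$ is linear, Equation~\ref{eq:linear} reads $X_u=\theta_uA_1XA_2+(1-\theta_u)A_3XA_4$, where each $A_j$ is a possibly empty ordered product of matrices of light children. This is a transfer map by Equation~\ref{eq:corner}, and Lemma~\ref{lem:ordered} computes the $A_j$. If $u$ is free, let $G_0+\eps G_1$ be the product of $g_c$ over the light children. Equation~\ref{eq:free} gives
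\[
Y_u=Y\int_0^1G_0\,dt+O\int_0^1tG_1\,dt+Z\int_0^1(1-t)G_1\,dt .
\]
Lemma~\ref{lem:free}(a) computes these three integrals. Lemma~\ref{lem:ordered} computes $\kappa_1$ and $\kappa_2$, the products of $O_c$ and of $Z_c$ over the light children. This proves the claim. The signal $\Gamma_u$ has $m'_u$ marks.

\emph{Heavy paths.} The edges to heavy children split $H_I$ into paths. Consider one with groups $u_1,\dots,u_s$ (possibly none), final feature $i$ and top vertex $w$. Then
\[
X_w=\Gamma_{u_1}\circ\dots\circ\Gamma_{u_s}(X_i).
\]
The matrix $X_i$ is itself a transfer map applied to the identity matrix. These $s+1$ signals have disjoint marks, $m_w$ in total. So Lemma~\ref{lem:ordered} computes the signal $X_w$ at cost
\begin{equation}
\label{eq:pathcost}
O\Big(m_i\Big(1+\log_2\frac{m_w}{m_i}\Big)+\sum_{j=1}^sm'_{u_j}\Big(1+\log_2\frac{m_w}{m'_{u_j}}\Big)\Big).
\end{equation}
Every light child is the top of a path, and so is the root. We can therefore process the paths from the bottom up, and never compute $X_u$ for any other group.

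\emph{Total cost.} The logarithms in Equations~\ref{eq:groupcost} and~\ref{eq:pathcost} add up to $\log_2(m_w/m_c)$. The whole cost of a path is thus covered by charging $O((1+\log_2(m_w/m_c))\log k)$ to each mark of $c$, where $c$ ranges over the light children of the path and its final feature.

Fix an update to a feature $i$, and let $w_0,\dots,w_r$ be the tops of the paths met from the root down to $i$. A light child has at most half the marks of its parent, so $r\le\log_2n$. The charge to this update is $O(\log k)$ times
\[
\sum_{j=0}^{r-1}\Big(1+\log_2\frac{m_{w_j}}{m_{w_{j+1}}}\Big)+1+\log_2\frac{m_{w_r}}{m_i}
=r+1+\log_2\frac n{m_i}\le1+2\log_2n .
\]
A block therefore costs $O(d\log d\log k)$. There are $O(TL/d)$ blocks, and preparing $H$ and the output array costs $O(M)$.
\end{proof}

\subsection{Computing SHAP values of balanced trees in $O(TL(\log\log d)^2)$ time}
\label{sec:balanced}

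We return to ordinary SHAP values. The height of a node is its largest distance to a leaf below it. Let $N_h$ be the number of nodes of height greater than $h$. For fixed constants $C\geq1$ and $0<\beta<1$, call a tree with $L$ leaves \emph{balanced} if $N_h\le CL\beta^h$ for all $h$.

Nodes of equal height have disjoint subtrees. So a tree is balanced whenever the number of leaves of each subtree is at least exponential in its height. This covers complete trees, trees in which the heights of siblings differ by at most a constant, and trees in which each child has a constant fraction of its parent's leaves. Depth $O(\log L)$ alone is a weaker condition, for which Theorem~\ref{thm:hier} gives $O(M+TL(\log\log L)^2)$.

\begin{theorem}
\label{thm:bal}
For every integer $h\ge1$, after $O(M)$ initialization, the SHAP values of any one tree can be computed exactly in
\begin{equation}
\label{eq:shape}
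O\big(L\log^2h+(N_h+1)\,d\log^2d\big)
\end{equation}
operations. In particular, the SHAP values of an ensemble of balanced trees can be computed exactly in $O(M+TL(\log\log d)^2)$ operations, which is $O(M+TL(\log\log\log L)^2)$.
\end{theorem}

Repeated features are the difficulty. A subtree of height $h$ can retest about $2^h$ of the features above it, so even a shallow subtree may involve polynomials of degree $d$. However, any $h$ consecutive steps of its walk involve at most $2h$ features whose pairs differ from those at its root. We divide out the factors at the root, which leaves a rational function of degree $O(h)$. We then add these functions as partial fractions, so that their large common denominator is formed only once.

\begin{proof}
If $h>d$, Equation~\ref{eq:shape} follows from Theorem~\ref{thm:hier}, so assume $h\le d$. For a node $j$ of the decision tree put
\[
g_{j,i}=t\,o_{j,i}+(1-t)z_{j,i}+\eps\lambda_i(o_{j,i}-z_{j,i}),\qquad F_j=\prod_ig_{j,i}.
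\]
At most $d$ factors of $F_j$ differ from $1$. By Equations~\ref{eq:game} and~\ref{eq:free}, the SHAP values satisfy
\begin{equation}
\label{eq:flat}
\sum_i\lambda_i\phi_i=[\eps]\int_0^1\sum_\ell v_\ell F_\ell\,dt .
\end{equation}
Deleting the $N_h$ nodes of height greater than $h$ leaves $N_h+1$ subtrees, which partition the leaves. We compute the heights and visit the roots of these subtrees by depth-first walks, in $O(L)$ time. Fix such a root $w$ with $L_w$ leaves below it. We show how to compute its part of Equation~\ref{eq:flat} by a $\lambda$-linear computation of cost $O(L_w\log^2h+d\log^2d)$. Summing over $w$ and applying Lemma~\ref{lem:transpose} then gives Equation~\ref{eq:shape}. If $w$ is a leaf, we expand $F_w$ and integrate. Otherwise we first compute the rational function
\[
R_w=\sum_{\ell\text{ below }w}v_\ell F_\ell/F_w .
\]

\emph{Accumulators.} If $o_{w,i}=z_{w,i}$, then both equal $1$ and $g_{w,i}=1$. For each of the at most $d$ other features, the $\eps$-free part of $g_{w,i}$ has the single root $\alpha_i=z_{w,i}/(z_{w,i}-o_{w,i})$. Sort these roots. For each distinct root $\alpha$, shared by $n_\alpha$ features, create an array that will hold the coefficients of $(t-\alpha)^{-1},\dots,(t-\alpha)^{-2n_\alpha}$. Give each of those features a pointer to this array. Create one more array for a polynomial of degree at most $4h$. The arrays start at zero and have $O(d)$ entries in all. This setup costs $O(d\log d)$.

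\emph{Short blocks.} Cut the walk of the subtree into $O(1+L_w/h)$ blocks of at most $h$ steps. To each block prepend, with weight $0$, the at most $h$ steps from $w$ down to the node where it starts. The block then begins in the state of $w$ and makes at most $2h$ updates, to a set $I$ of features. Every leaf $\ell$ entered in the block has $g_{\ell,i}=g_{w,i}$ for $i\notin I$. The block therefore contributes $P/Q$ to $R_w$, where
\[
P=\sum_{\ell\text{ in the block}}v_\ell\prod_{i\in I}g_{\ell,i},\qquad Q=\prod_{i\in I}g_{w,i}=Q_0+\eps Q_1 .
\]
The sum counts only leaves entered by the block's original steps. Lemma~\ref{lem:free}(b) computes $P$ at cost $O(h\log^2h)$, and $Q$ costs the same. Since $\eps^2=0$,
\begin{equation}
\label{eq:fraction}
\frac PQ=\frac{P\,(Q_0-\eps Q_1)}{Q_0^2}.
\end{equation}
The numerator has degree at most $4h$. The denominator has numbers as coefficients. Its roots are the $\alpha_i$ with $i\in I$ and $g_{w,i}\ne1$, and we find their multiplicities by sorting in $O(h\log h)$ time. The multiplicity of $\alpha$ is at most $2n_\alpha$.

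\emph{Partial fractions.} We expand Equation~\ref{eq:fraction} in partial fractions at cost $O(h\log^2h)$ \citep{kung1977}. The following procedure shows that this is $\lambda$-linear. Division with remainder gives the polynomial part. For all roots $\alpha$ at once, where $\alpha$ has multiplicity $r$, reduce the numerator modulo $(t-\alpha)^r$ and the denominator modulo $(t-\alpha)^{2r}$. Rewrite the remainders in powers of $t-\alpha$. This gives the numerator and $Q_0^2/(t-\alpha)^r$ to order $r$ at $\alpha$. The latter does not vanish at $\alpha$, and their power series quotient gives the coefficients of $(t-\alpha)^{-r},\dots,(t-\alpha)^{-1}$. Throughout, coefficients of the numerator are only added, or multiplied by numbers.

Add the resulting $O(h)$ coefficients to the arrays. The array for $\alpha$ is reached in constant time through the pointer of any feature in $I$ with that root. Thus the whole block costs $O(h\log^2h)$, independently of $d$.

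\emph{Integration.} After the last block, the arrays hold the partial fraction expansion of $R_w$. Combine it into one fraction, whose denominator $\prod_\alpha(t-\alpha)^{2n_\alpha}$ has degree at most $2d$. Multiply the numerator by $F_w$ and divide by the denominator. The result is the polynomial $\sum_{\ell\text{ below }w}v_\ell F_\ell$, which we integrate term by term. These steps cost $O(d\log^2d)$. Together with $O((L_w+h)\log^2h)$ for the blocks, this is the cost claimed for $w$, because $h\le d$.

\emph{Balanced trees.} Apply Equation~\ref{eq:shape} to each tree with its own $L$ and $d$. Let $h\ge1$ be the least integer with $\beta^h\le d^{-2}$. Then $h=O(\log d)$ and $N_h\le CL/d^2$, so $N_h\,d\log^2d=O(L)$. If the tree has depth $D$, then $1\le N_{D-1}\le CL\beta^{D-1}$. Hence $d\le D=O(\log L)$, and $d\log^2d=O(L)$ as well. Equation~\ref{eq:shape} becomes $O(L(\log\log d)^2)$, and summing over the trees completes the proof.
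\end{proof}

\section{Conclusion}

The Tree SHAP guarantee extends to every feature hierarchy, at a cost per leaf that is polylogarithmic in the depth of the trees and independent of the height of the hierarchy. For ordinary SHAP values on balanced trees, the cost per leaf falls from $\log^2L$ in the original algorithm, and $\log L$ in its successors, to $(\log\log\log L)^2$.

These are operation counts in exact arithmetic. We have not implemented the algorithms, and polynomial division and partial fractions can lose accuracy in floating point. We also do not claim that the remaining logarithmic factors are necessary. Two questions left open are whether balanced trees admit an exact $O(L)$ algorithm, and whether numerically stable algorithms can match the bounds proved here.

\end{document}
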